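# A short proof of the limiting risk of one-shot distributed ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dataset is spread over several machines, a cheap way to fit ridge regression is to fit it on each machine and take a weighted sum of the results. Dobriban and Sheng found the limiting risk and the optimal weights of this method in a high-dimensional random-effects model. Their proof rests on a generalized Marchenko–Pastur theorem and on a calculus of deterministic equivalents. We give a short proof that imports no result from random matrix theory and uses no complex analysis.

**One linear equation:** The error in the residual degrees of freedom of ridge solves an exact linear equation whose coefficient is at least one. This replaces the usual analysis of the Marchenko–Pastur equation.

**Weaker assumptions:** The design needs $4+c$ moments instead of $8+c$, and a bound on the trace of the covariance replaces the bounds on its eigenvalues.

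We also recover the infinite-worker limit from the convexity of a single function.

## 1 Introduction

Large datasets are often stored in pieces that are costly to bring together. A natural response is to analyze each piece where it is stored and to share only the answers. To judge such a method, we need to know how much accuracy it gives up.

Dobriban and Sheng (2020), abbreviated DS below, settled this question for ridge regression. Each of $k$ machines computes a ridge estimator $\hat\beta_i$, and a server outputs $\sum_i w_i\hat\beta_i$. Their main result, Theorem 3.1 in the arXiv version, gives the limits of the best weights and of the resulting mean squared error (MSE) when the dimension and the sample sizes grow proportionally. Their efficiency formulas and their WONDER algorithm are built on it.

How much random matrix theory does this theorem need? We show that it follows from the resolvent identity and one moment bound for quadratic forms. Consider a machine with $n$ samples and sample covariance $\hat\Sigma$, and let

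$$\hat x=1-\frac1n\operatorname{tr}\big[\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\big]$$

be its residual degrees of freedom per sample. Let $x$ be the conjectured limit of $\hat x$. The trace of the resolvent identity has the form

$$(\hat x-x)\,(1+\text{a nonnegative number})=\text{a small remainder}.$$

Thus $\hat x\to x$, and we never need to know the nonnegative number. The resulting proof is simpler in three ways.

1. **No separate limit theorem for $\hat x$.** The identity that compares the sample and population matrices also proves that $\hat x$ converges. We need neither a stability theory for the fixed point equation nor a separate study of the bias and fluctuations of $\hat x$.

2. **No cancellation between samples.** The remainder is an average over the samples, and the triangle inequality bounds it well enough. We never show that individual leverage scores concentrate.

3. **No calculus of deterministic equivalents.** We differentiate only scalar functions of a real variable. Two machines are handled by conditioning on one of them.

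The printed statement in DS needs two repairs, explained in Section 3.1. A factor $\gamma_i$ is missing from one formula, and a moment condition on the regression coefficients, which their proof uses, is not listed.

Section 2 gives the finite sample inequalities behind the proof. Section 3 states the theorem, and Section 4 specializes it to uncorrelated features. All proofs are in Section 5, where Sections 5.1–5.3 form the entire proof of the main theorem.

### 1.1 Related work

DS start from the deterministic equivalent for the resolvent due to Rubio and Mestre (2011), which extends Marchenko and Pastur (1967). They apply the product and trace rules of Dobriban and Sheng (2021). They then prove a differentiation rule and verify its hypotheses on complex domains.

The closest work to ours is Stark and Dörnemann (2026). They show that an averaging lemma used by Rubio and Mestre fails in its stated generality, and they give a new proof of the deterministic equivalent for sample covariance matrices. Our decomposition (2) is their equation (2.10) at a real argument. They control its scalar factor, our $\hat x-x$, by a separate analysis of fluctuations and bias. Our contribution is to observe that on the real axis the decomposition controls this factor by itself, through equation (3). We do not know of an earlier use of this observation.

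The leave-one-out calculation is classical, as is the idea of centering it at $\hat x$, which is a rescaled companion Stieltjes transform; see Silverstein (1995). The same quantity appears in the denominator of generalized cross-validation (Golub et al., 1979). Our moment bound is a version of Lemma B.26 of Bai and Silverstein (2010). We derive it from a martingale inequality of Rio (2009), and prove both.

Short proofs are known for neighboring statements. Yaskov (2016) treats the isotropic Marchenko–Pastur law, and Benaych-Georges (2022) treats the Ledoit–Péché trace relation for Gaussian data. Neither gives the general weighted traces needed for two machines. Louart (2026) and Cheng and Montanari (2024) prove quantitative equivalents in much broader settings, by considerably longer arguments.

## 2 Finite sample results

Let $Y=X\beta+\varepsilon$ with $\beta\in\mathbb R^p$. The noise is independent of $(X,\beta)$ and has independent coordinates with mean zero and variance $\sigma^2>0$. Machine $i$ holds $n_i$ rows $(X_i,Y_i)$ and uses a fixed $\lambda_i>0$. Put

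$$\hat\Sigma_i=X_i^\top X_i/n_i,\qquad Q_i=(\hat\Sigma_i+\lambda_iI)^{-1}\hat\Sigma_i,\qquad \hat\beta_i=(\hat\Sigma_i+\lambda_iI)^{-1}X_i^\top Y_i/n_i .$$

Following DS, define a vector $v$, a matrix $A$ and a diagonal matrix $R$ by

$$v_i=\beta^\top Q_i\beta,\qquad A_{ij}=\beta^\top Q_iQ_j\beta,\qquad R_{ii}=\frac{\sigma^2}{n_i}\operatorname{tr}\big[(\hat\Sigma_i+\lambda_iI)^{-2}\hat\Sigma_i\big].$$

Given $X$ and $\beta$, the $\hat\beta_i$ are independent, with means $Q_i\beta$ and total variances $R_{ii}$. Hence $\sum_iw_i\hat\beta_i$ has MSE $\|\beta\|^2-2w^\top v+w^\top(A+R)w$. When $A+R$ is invertible, the minimizer and the minimum are

$$w^*=(A+R)^{-1}v,\qquad \mathrm{MSE}^*=\|\beta\|^2-v^\top(A+R)^{-1}v. \tag{1}$$

Now consider one machine and drop its index. Write $X=Z\Sigma^{1/2}$, where $\Sigma$ is positive semidefinite and $Z$ has rows $z_1^\top,\dots,z_n^\top$. For any trial value $x>0$, define

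$$G=(\hat\Sigma+\lambda I)^{-1},\quad Q=I-\lambda G,\qquad \bar G=(x\Sigma+\lambda I)^{-1},\quad \bar Q=I-\lambda\bar G .$$

We compare $Q$ with $\bar Q$ using

$$\hat x=1-\frac{\operatorname{tr}Q}{n},\qquad \delta=1-x-\frac{\operatorname{tr}\bar Q}{n},\qquad \Delta=\lambda\bar G(\hat\Sigma-\hat x\Sigma)G .$$

Finally, let $f_a=\Sigma^{1/2}z_a/\sqrt n$, so that $\hat\Sigma=\sum_af_af_a^\top$. The matrix $G_a=(\hat\Sigma-f_af_a^\top+\lambda I)^{-1}$ does not depend on $z_a$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Proposition 2.1 (Finite sample comparison of ridge with its population analogue).** *Let $C$ be a $p\times p$ matrix with $\|C\|\le1$.*

1. **Scalar error:** $\;|\hat x-x|\le|\delta|+|\operatorname{tr}\Delta|/n$.

2. **Matrix error:** $\;|\operatorname{tr}[C(Q-\bar Q)]|\le|\operatorname{tr}(C\Delta)|+p\,|\hat x-x|/x$.

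3. **Remainder:** *The matrices $M_a=\lambda\Sigma^{1/2}G_aC\bar G\Sigma^{1/2}$ satisfy $\|M_a\|_F^2\le\operatorname{tr}\Sigma/(x\lambda)$, and*
$$|\operatorname{tr}(C\Delta)|\le\frac1x+\frac1n\sum_{a=1}^n\big|z_a^\top M_az_a-\operatorname{tr}M_a\big| .$$

The proof, in Section 5.1, uses no probability. To apply the proposition we choose $x$ so that $\delta\to0$. Only centered quadratic forms are then left to bound.

### 2.1 Questions about the approach

1. *Why center $\hat\Sigma$ at the random matrix $\hat x\Sigma$?*

   Leaving out sample $a$ produces a factor $1-h_a$, where $h_a$ is its leverage. The average of these factors is exactly $\hat x$. They therefore become weights in $[0,1]$ on centered terms, and we need not estimate them.

2. *What does the shortcut give up?*

   Part 3 yields an error of order $\sqrt p$. This is too large when $C$ has rank one, a case covered by Stark and Dörnemann (2026). In the random-effects model every trace is divided by $p$, so the bound suffices.

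## 3 Asymptotics for random effects

The spectral distribution $F_S$ of a symmetric matrix $S$ is the uniform distribution on its eigenvalues, counted with multiplicity. Limits are taken as $p\to\infty$ with $k$ fixed.

**Assumption 1.** For some $c>0$:

1. $X=Z\Sigma^{1/2}$. The entries of $Z$ are independent, with mean zero, variance one and uniformly bounded absolute moments of order $4+c$.
2. $p/n_i\to\gamma_i\in(0,\infty)$ for each $i$.
3. $\Sigma$ is deterministic and positive semidefinite, $\operatorname{tr}\Sigma=O(p)$, and $F_\Sigma$ converges weakly to a law $H$ that is not the point mass at zero.
4. $\beta=\sigma\alpha\,\xi/\sqrt p$, where $\alpha>0$ and $\xi$ is independent of $Z$. The coordinates of $\xi$ are independent, with mean zero, variance one and uniformly bounded absolute moments of order $4+c$.

DS take the entries of $Z$ from an infinite i.i.d. array with $8+c$ moments, and keep the eigenvalues of $\Sigma$ away from zero and infinity. Conditions 1 and 3 are weaker. Below, $T$ is a random variable with law $H$.

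**Theorem 3.1 (Limiting weights and risk of distributed ridge, after DS).** *Let Assumption 1 hold. For any $\gamma,\lambda>0$, the equation*

$$1-x=\gamma\,\mathbb E\frac{xT}{xT+\lambda}$$

*has exactly one positive solution. Let $x_i$ be the solution for $(\gamma_i,\lambda_i)$. Almost surely, $F_{\hat\Sigma_i}$ converges weakly to a law $F_{\gamma_i}$ that depends only on $\gamma_i$ and $H$. Put*

$$u_i=\mathbb E\frac{T}{(x_iT+\lambda_i)^2},\qquad m_i=\int\frac{dF_{\gamma_i}(t)}{t+\lambda_i},\qquad m_i'=\int\frac{dF_{\gamma_i}(t)}{(t+\lambda_i)^2},$$

*so that $m_i$ and $m_i'$ are the Stieltjes transform of $F_{\gamma_i}$ and its derivative at $-\lambda_i$. Almost surely, the following limits hold.*

1. *$v\to V$, where*
$$V_i=\sigma^2\alpha^2\,\mathbb E\frac{x_iT}{x_iT+\lambda_i}=\sigma^2\alpha^2(1-\lambda_im_i).$$

2. *$A\to\mathcal A$, where for $i\ne j$*
$$\mathcal A_{ij}=\sigma^2\alpha^2\,\mathbb E\frac{x_ix_jT^2}{(x_iT+\lambda_i)(x_jT+\lambda_j)},$$
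*and*
$$\mathcal A_{ii}=\sigma^2\alpha^2\left[1-\mathbb E\frac{2\lambda_ix_iT+\lambda_i^2}{(x_iT+\lambda_i)^2}+\frac{\gamma_i\lambda_i^2x_iu_i^2}{1+\gamma_i\lambda_iu_i}\right]=\sigma^2\alpha^2\big(1-2\lambda_im_i+\lambda_i^2m_i'\big).$$

3. *$R\to\mathcal R$, where $\mathcal R$ is diagonal and*
$$\mathcal R_{ii}=\sigma^2\frac{\gamma_ix_iu_i}{1+\gamma_i\lambda_iu_i}=\sigma^2\gamma_i(m_i-\lambda_im_i').$$

*The matrix $\mathcal A+\mathcal R$ is positive definite, and almost surely*

$$w^*\to\mathcal W_k^*=(\mathcal A+\mathcal R)^{-1}V,\qquad \mathrm{MSE}^*\to\mathcal M_k=\sigma^2\alpha^2-V^\top(\mathcal A+\mathcal R)^{-1}V.$$

The proof is in Section 5.3. The existence of $F_{\gamma_i}$ is the Marchenko–Pastur theorem, which we obtain along the way.

### 3.1 Relation to the original statement

In DS, the first expression for $\mathcal R_{ii}$ lacks the factor $\gamma_i$ in the numerator. Their calculation divides the trace by $p$, whereas $R_{ii}$ divides it by $n_i$. Their second expression is correct and agrees with ours.

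Their statement also specifies only independence, means and variances for the coordinates of $\beta$. Their proof applies Lemma C.3 of Dobriban and Wager (2018) to $\beta$, and that lemma requires the moment bound in condition 4. The next result shows that some such condition is necessary, and covers other natural readings of the model.

**Proposition 3.2 (The role of the moment condition on the coefficients).** *Let Assumption 1 hold without the bound on the moments of order $4+c$ of $\xi$.*

1. *The conclusion of Theorem 3.1 can fail.*
2. *It always holds if $v$, $A$ and $\|\beta\|^2$ are replaced by their expectations over $\beta$.*
3. *If the $\xi_j^2$ are uniformly integrable over $j$ and $p$, it holds if and only if $\|\beta\|^2\to\sigma^2\alpha^2$ almost surely. In particular, it holds when $\xi$ consists of the first $p$ terms of a fixed i.i.d. sequence.*

We prove this in Section 5.4.

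## 4 Special case: uncorrelated features

When $\Sigma=I$, DS deduce that the tuning problem decouples, that the optimal weights sum to more than one, and that the efficiency stays positive as $k\to\infty$. They use the explicit Marchenko–Pastur transform and the optimal one-machine tuning from Dobriban and Wager (2018). A change of variables avoids both.

Let $\rho$ be the inverse of the increasing concave function

$$g(r)=\frac r{1+r}+\frac r{\alpha^2},\qquad r\ge0 .$$

Define the pooled aspect ratio $\gamma$ by $1/\gamma=\sum_i1/\gamma_i$. The relative efficiency is $\mathcal M_1/\mathcal M_k$, where $\mathcal M_1$ is the limiting risk for the pooled data and both risks are optimally tuned.

**Corollary 4.1 (Tuning, weights and the infinite-worker limit, after DS).** *Let Assumption 1 hold with $\Sigma=I$.*

1. **Tuning and weights:** *$\mathcal M_k$ is minimized at $\lambda_i=\gamma_i/\alpha^2$. With this choice and $\rho_i=\rho(1/\gamma_i)$,*
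$$\mathcal M_k=\frac{\sigma^2\alpha^2}{1+\sum_j\rho_j},\qquad \mathcal W^*_{k,i}=\frac{1+\rho_i}{1+\sum_j\rho_j}.$$
*In particular, the weights sum to more than one when $k\ge2$.*

2. **Infinite-worker limit:** *For fixed $k$ and $\gamma$, the efficiency is smallest for the equal split. As $k\to\infty$, this smallest value decreases to*
$$h=\frac{1}{1+r}\left(1+\frac{\alpha^2}{\gamma(1+\alpha^2)}\right)=1-\frac{\alpha^2}{1+\alpha^2}\Big(\frac r{1+r}\Big)^2,\qquad r=\rho(1/\gamma).$$

3. **Edge cases:** *As $\gamma$ grows, $h$ increases from $1/(1+\alpha^2)$ to $1$. As $\alpha^2$ grows, $h$ decreases from $1$ to $\max(0,1-\gamma^{-2})$.*

The proof is in Section 5.5. The first formula for $h$ is that of DS in our notation. The second makes part 3 visible without differentiation.

## 5 Appendix

### 5.1 Proof of Proposition 2.1

*Parts 1 and 2.* The resolvent identity gives

$$Q-\bar Q=\lambda\bar G(\hat\Sigma-x\Sigma)G=\Delta+(\hat x-x)\,(\bar G\Sigma)(\lambda G). \tag{2}$$

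The matrices $\bar G\Sigma$ and $\lambda G$ are symmetric positive semidefinite, with norms at most $1/x$ and $1$. Multiplying (2) by $C$ and taking the trace proves part 2.

By the definitions of $\hat x$ and $\delta$, we have $\operatorname{tr}(Q-\bar Q)/n=\delta-(\hat x-x)$. The trace of (2) therefore reads

$$(\hat x-x)\Big(1+\frac1n\operatorname{tr}\big[(\bar G\Sigma)(\lambda G)\big]\Big)=\delta-\frac{\operatorname{tr}\Delta}{n}. \tag{3}$$

A product of two positive semidefinite matrices has nonnegative trace. This proves part 1.

*Part 3.* Since $t/(xt+\lambda)^2\le1/(x\lambda)$ for $t\ge 0$, we have

$$\|M_a\|_F^2\le\|\Sigma^{1/2}\|_F^2\,\|\lambda G_aC\|^2\,\|\bar G\Sigma^{1/2}\|^2\le\operatorname{tr}\Sigma/(x\lambda).$$

Let $h_a=f_a^\top Gf_a\ge0$. Multiplying the resolvent identity $G_a-G=Gf_af_a^\top G_a$ on the left by $f_a^\top$ gives

$$f_a^\top G=(1-h_a)f_a^\top G_a .$$

In particular $h_a=(1-h_a)f_a^\top G_af_a$, so $h_a\le1$. Also $\sum_ah_a=\operatorname{tr}Q$, so $\hat x=n^{-1}\sum_a(1-h_a)$. With $B=\lambda C\bar G$, we obtain

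$$\operatorname{tr}(C\Delta)=\sum_af_a^\top GBf_a-\hat x\operatorname{tr}(B\Sigma G)=\frac1n\sum_a(1-h_a)\big[z_a^\top M_az_a-\operatorname{tr}(B\Sigma G)\big].$$

Finally, $\operatorname{tr}M_a-\operatorname{tr}(B\Sigma G)=\operatorname{tr}[B\Sigma(G_a-G)]$. This is at most $1/x$ in absolute value, because $\|B\Sigma\|\le\lambda/x$ while $G_a-G$ has rank at most one and norm at most $1/\lambda$. ∎

### 5.2 A moment bound for quadratic forms

For a real random variable $U$, write $\|U\|_q=(\mathbb E|U|^q)^{1/q}$.

**Lemma 5.1.** *Let $q\ge2$. Let $z$ have independent coordinates with mean zero, variance one and $\|z_j\|_{2q}\le\kappa$. If $M$ is independent of $z$ and $\|M\|_F\le K$ for a constant $K$, then*

$$\|z^\top Mz-\operatorname{tr}M\|_q\le2q\kappa^2K .$$

*Proof.* We first show that martingale differences $d_j\in L^q$ satisfy

$$\Big\|\sum_jd_j\Big\|_q^2\le(q-1)\sum_j\|d_j\|_q^2 . \tag{4}$$

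Let $U,W\in L^q$ with $\mathbb E[W\mid U]=0$ and $\|U\|_q>0$. The function $\varphi(t)=\mathbb E|U+tW|^q$ is convex and $C^2$, with $\varphi'(0)=0$, so $\varphi\ge\varphi(0)>0$. Hölder's inequality gives $\varphi''\le q(q-1)\varphi^{1-2/q}\|W\|_q^2$. As $2/q\le1$,

$$(\varphi^{2/q})''\le(2/q)\,\varphi^{2/q-1}\varphi''\le2(q-1)\|W\|_q^2 .$$

Taylor's formula yields $\|U+W\|_q^2\le\|U\|_q^2+(q-1)\|W\|_q^2$, which also holds when $U=0$. Induction gives (4).

By conditioning and symmetrizing, we may take $M$ to be deterministic and symmetric. Then $z^\top Mz-\operatorname{tr}M$ is the sum of the martingale differences

$$d_j=M_{jj}(z_j^2-1)+2z_j\sum_{l<j}M_{jl}z_l .$$

Independence, (4) for the inner sum, and Cauchy–Schwarz give

$$\|d_j\|_q\le2\kappa^2\Big[|M_{jj}|+\Big((q-1)\sum_{l<j}M_{jl}^2\Big)^{1/2}\Big]\le2\kappa^2\Big(q\sum_{l\le j}M_{jl}^2\Big)^{1/2}.$$

A second application of (4) proves the lemma. ∎

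### 5.3 Proof of Theorem 3.1

Take $q=2+c/2$. If $\|U_p\|_q=O(\sqrt p)$, then $\sum_p\mathbb E|U_p/p|^q<\infty$, so $U_p/p\to0$ almost surely. All limits of random quantities below are almost sure. Steps 1–3 concern one machine, whose index we drop.

**Step 1: The fixed point.** The function $\Phi(x,\lambda)=x+\gamma\,\mathbb E[xT/(xT+\lambda)]$ increases continuously and strictly from $0$ to $\infty$ with $x$. So $\Phi=1$ has exactly one positive root $x=x(\lambda)$, and $x\le1$. With $u=\mathbb E[T/(xT+\lambda)^2]>0$, we have $\partial_x\Phi=1+\gamma\lambda u$ and $\partial_\lambda\Phi=-\gamma xu$. By the implicit function theorem,

$$x'(\lambda)=\frac{\gamma xu}{1+\gamma\lambda u}. \tag{5}$$

**Step 2: Weighted traces.** Let $C$ be independent of this machine's design, with $\|C\|\le1$. Apply Proposition 2.1 with $x=x(\lambda)$. Weak convergence of $F_\Sigma$ gives $\delta\to0$.

Each $M_a$ is independent of $z_a$. Part 3, Lemma 5.1 and the triangle inequality therefore give $\|\operatorname{tr}(C\Delta)\|_q=O(\sqrt p)$. Hence $\operatorname{tr}(C\Delta)/p\to0$, and likewise $\operatorname{tr}\Delta/p\to0$. Part 1 now gives $\hat x\to x$, and part 2 gives

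$$p^{-1}\operatorname{tr}[C(Q-\bar Q)]\to0 . \tag{6}$$

**Step 3: The sample spectrum.** Take $C=I$ in (6). On an event of probability one, for all rational $\lambda>0$,

$$\int\frac{dF_{\hat\Sigma}(t)}{t+\lambda}\to\mathbb E\frac1{x(\lambda)T+\lambda}.$$

Fix an outcome in this event. By Helly's theorem, every subsequence of $F_{\hat\Sigma}$ has a further subsequence converging vaguely to a measure $F$ on $[0,\infty)$ of mass at most one. The integrand vanishes at infinity, so

$$\int\frac{dF(t)}{t+\lambda}=\mathbb E\frac1{x(\lambda)T+\lambda} \tag{7}$$

for rational $\lambda>0$, and by continuity for all $\lambda>0$.

Multiply (7) by $\lambda$ and let $\lambda\to\infty$. Since $x\le1$, this shows that $F$ has mass one. The derivatives of (7) at $\lambda=1$ give all moments of the bounded variable $1/(1+t)$ under $F$, so they determine $F$. Thus $F_{\hat\Sigma}$ converges weakly to a law $F=F_\gamma$ depending only on $\gamma$ and $H$.

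It follows that, for every $\lambda>0$,

$$\begin{aligned}
\frac{\operatorname{tr}Q}p&\to\int\frac{t\,dF}{t+\lambda}=\mathbb E\frac{xT}{xT+\lambda}=\frac{1-x}\gamma,\\
\frac{\operatorname{tr}(\hat\Sigma G^2)}p&\to\int\frac{t\,dF}{(t+\lambda)^2}=\frac{x'(\lambda)}\gamma=\frac{xu}{1+\gamma\lambda u},\\
\frac{\operatorname{tr}Q^2}p&\to\int\frac{t^2\,dF}{(t+\lambda)^2}=\mathbb E\frac{x^2T^2}{(xT+\lambda)^2}+\frac{\gamma\lambda^2xu^2}{1+\gamma\lambda u}.
\end{aligned}\tag{8}$$

The first integral is evaluated by (7). The second is minus the derivative of the first in $\lambda$, and we use (5). The third is the first minus $\lambda$ times the second, where we use

$$\mathbb E\frac{xT}{xT+\lambda}=\mathbb E\frac{x^2T^2}{(xT+\lambda)^2}+\lambda xu .$$

Writing $t=(t+\lambda)-\lambda$ shows that the three integrals also equal $1-\lambda m$, $m-\lambda m'$ and $1-2\lambda m+\lambda^2m'$.

**Step 4: Two machines.** Let $i\ne j$. Then

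$$\operatorname{tr}(Q_iQ_j)-\operatorname{tr}(\bar Q_i\bar Q_j)=\operatorname{tr}[Q_i(Q_j-\bar Q_j)]+\operatorname{tr}[\bar Q_j(Q_i-\bar Q_i)].$$

Here $Q_i$ is independent of $X_j$, $\bar Q_j$ is deterministic, and both have norm at most one. By (6), both terms on the right are $o(p)$. Weak convergence of $F_\Sigma$ then gives

$$\frac{\operatorname{tr}(Q_iQ_j)}p\to\mathbb E\frac{x_ix_jT^2}{(x_iT+\lambda_i)(x_jT+\lambda_j)}. \tag{9}$$

**Step 5: The coefficients.** Let $M$ be $I$, $Q_i$ or $Q_iQ_j$, allowing $i=j$. Then $M$ is independent of $\xi$ and $\|M\|_F\le\sqrt p$. Lemma 5.1 gives

$$p^{-1}(\xi^\top M\xi-\operatorname{tr}M)\to0 . \tag{10}$$

Together, (8)–(10) give $\|\beta\|^2\to\sigma^2\alpha^2$ and the stated limits of $v$, $A$ and $R$. The matrix $\mathcal A$ is a limit of Gram matrices, and each $\mathcal R_{ii}$ is positive. So $\mathcal A+\mathcal R$ is positive definite, and we may pass to the limit in (1). ∎

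### 5.4 Proof of Proposition 3.2

*Part 1.* Let $\xi_j$ equal $\pm p^{3/2}$ with probability $p^{-3}/2$ each, and zero otherwise. Then $\mathbb P(\beta\ne0)\le p^{-2}$. By Borel–Cantelli, almost surely $v=0$ for all large $p$, whereas $V_i>0$.

*Part 2.* The higher moments of $\xi$ were used only to prove (10). The identity $\mathbb E[\xi^\top M\xi\mid X]=\operatorname{tr}M$ takes its place.

*Part 3.* Necessity follows from (1). For sufficiency, suppose that $\|\xi\|^2/p\to1$ almost surely. We must prove (10).

Fix $\epsilon\in(0,1/2)$, and choose $L$ such that $\mathbb E[\xi_j^2\mathbf 1(|\xi_j|>L)]\le\epsilon$ for all $j$ and $p$. Let $\eta_j=\xi_j\mathbf 1(|\xi_j|\le L)$. Then

$$\mathbb E\eta_j^2\ge1-\epsilon,\qquad |\mathbb E\eta_j|\le\sqrt\epsilon,\qquad 1-2\epsilon\le\operatorname{Var}\eta_j\le1 .$$

The standardized variables $\zeta_j=(\eta_j-\mathbb E\eta_j)/\sqrt{\operatorname{Var}\eta_j}$ are uniformly bounded, so (10) holds for $\zeta$.

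By (4), $(\|\eta\|^2-\mathbb E\|\eta\|^2)/p\to0$ almost surely. Since $\|\xi-\eta\|^2=\|\xi\|^2-\|\eta\|^2$, we get $\limsup\|\xi-\eta\|^2/p\le\epsilon$. With $b=(1-2\epsilon)^{-1/2}$, we also have $|\zeta_j-\eta_j|\le(b-1)|\xi_j|+b\sqrt\epsilon$. Hence, almost surely,

$$\limsup\|\xi-\zeta\|/\sqrt p\le b-1+(b+1)\sqrt\epsilon .$$

The right side tends to zero with $\epsilon$. As $\|M\|\le1$,

$$|\xi^\top M\xi-\zeta^\top M\zeta|\le\|\xi-\zeta\|\,(2\|\xi\|+\|\xi-\zeta\|).$$

Letting $\epsilon\to0$ along a sequence proves (10). The last claim of part 3 follows from the strong law of large numbers. ∎

### 5.5 Proof of Corollary 4.1

*Part 1.* Here $T=1$. Put $\theta_i=x_i/(x_i+\lambda_i)$. Then $x_i=1-\gamma_i\theta_i$ and $\lambda_i=x_i(1-\theta_i)/\theta_i$. So choosing $\lambda_i>0$ is the same as choosing $\theta_i\in(0,\min(1,1/\gamma_i))$.

Since $u_i=\theta_i^2/x_i^2$, the derivative (5) equals $D_i=\gamma_i\theta_i^2/(1-\gamma_i\theta_i^2)$. Theorem 3.1 becomes

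$$V_i=\sigma^2\alpha^2\theta_i,\qquad \mathcal A_{ij}=\sigma^2\alpha^2\big[\theta_i\theta_j+\mathbf 1(i=j)(1-\theta_i)^2D_i\big],\qquad \mathcal R_{ii}=\sigma^2D_i .$$

Therefore

$$(\mathcal A+\mathcal R)_{ij}=\sigma^2\alpha^2\Big[\theta_i\theta_j+\mathbf 1(i=j)\frac{\theta_i^2}{r_i}\Big],\qquad r_i=\frac{1/\gamma_i-\theta_i^2}{(1-\theta_i)^2+\alpha^{-2}}>0 .$$

Substitution into $(\mathcal A+\mathcal R)\mathcal W_k^*=V$ verifies that

$$\mathcal W^*_{k,i}=\frac{r_i/\theta_i}{1+\sum_jr_j},\qquad\text{and hence}\qquad\mathcal M_k=\frac{\sigma^2\alpha^2}{1+\sum_jr_j}.$$

We may thus maximize each $r_i$ separately. Its definition can be written as

$$\frac1{\gamma_i}=\theta_i^2+r_i(1-\theta_i)^2+\frac{r_i}{\alpha^2}=g(r_i)+(1+r_i)\Big(\theta_i-\frac{r_i}{1+r_i}\Big)^2 .$$

So $r_i\le\rho_i$, with equality exactly when $\theta_i=\rho_i/(1+\rho_i)$. This value is admissible, being less than both $1$ and $g(\rho_i)=1/\gamma_i$. It gives $x_i=\gamma_i\rho_i/\alpha^2$ and $\lambda_i=x_i/\rho_i=\gamma_i/\alpha^2$, which proves part 1.

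*Part 2.* With $r=\rho(1/\gamma)$, the efficiency is $(1+\sum_i\rho_i)/(1+r)$. The function $\rho$ is convex, with $\rho(0)=0$ and $\rho'(0)=\alpha^2/(1+\alpha^2)$. Jensen's inequality gives $\sum_i\rho_i\ge k\rho(1/(k\gamma))$, with equality for the equal split.

By convexity, $k\rho(1/(k\gamma))$ decreases to $\rho'(0)/\gamma$. This gives the first formula for $h$. The second follows from

$$\frac1\gamma=g(r)=\frac r{\rho'(0)}-\frac{r^2}{1+r}.$$

*Part 3.* The number $\theta=r/(1+r)$ is the solution in $(0,1)$ of

$$\theta+\frac{\theta}{\alpha^2(1-\theta)}=\frac1\gamma .$$

It decreases from $1$ to $0$ as $\gamma$ grows, and increases from $0$ to $\min(1,1/\gamma)$ as $\alpha^2$ grows. The claims follow from $h=1-\theta^2\alpha^2/(1+\alpha^2)$. ∎

## References

Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition. Springer, 2010.

F. Benaych-Georges. A short proof of Ledoit–Péché's RIE formula for covariance matrices. arXiv:2201.05690, 2022.

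C. Cheng and A. Montanari. Dimension free ridge regression. *The Annals of Statistics*, 52(6), 2024.

E. Dobriban and Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *Journal of Machine Learning Research*, 21(66):1–52, 2020. arXiv:1903.09321.

E. Dobriban and Y. Sheng. Distributed linear regression by averaging. *The Annals of Statistics*, 49(2):918–943, 2021.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *The Annals of Statistics*, 46(1):247–279, 2018.

G. H. Golub, M. Heath and G. Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics*, 21(2):215–223, 1979.

C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, revised version, 2026.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 72(114):507–536, 1967.

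E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81(5):592–602, 2011.

J. W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis*, 55(2):331–339, 1995.

T. Stark and N. Dörnemann. Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087, 2026.

P. Yaskov. A short proof of the Marchenko–Pastur theorem. *Comptes Rendus Mathématique*, 354(3):319–322, 2016.
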